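# Minimum-Time Escort-Assisted Evasion When the Escort May Turn

Claude

*Autonomous unpublished manuscript*

**Abstract.** An escort can open a route for a leader by triggering a sensing-limited pure pursuer and drawing it away. In the existing model, the escort then flees radially. This paper asks what it should do if it may turn. We first solve the joint minimum-time problem for a pursuer slower than the leader, an escort at least as fast as the leader, and immediate engagement at a free angle. The leader, pursuer and goal are assumed not to start collinear. Either radial flight attains an elementary lower bound, or the optimum is a straight–curved–straight maneuver with explicit headings and no radial flight is optimal. We then take equal speeds, a prescribed engagement angle and point capture of the escort. Apart from a borderline case, we determine when the leader can fly straight to a goal at least four sensing radii away. In this setting, turning bounds the infimal delay by the time needed to travel one sensing radius, whereas the delay under radial flight is unbounded.

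## I. Introduction

A threat that reacts to whatever it senses can be moved by the agents it threatens. One member of a team can attract its attention while another passes. The motion of the threat then becomes a decision variable of the team.

Such problems are close to pursuit–evasion games with limited sensing [2]. Straight phases joined to constant-distance phases appear when a fast evader passes between two pursuers [3], and time-optimal motion at a fixed distance has been studied for a rod [4]. For two cooperating agents with prescribed endpoints, optimal collision-free motions are known for kinetic energy [5], total length [6] and squared acceleration [7].

The closest work is that of Faysal et al. [1]. Their escort triggers a pure pursuer and flees radially, so the pursuer moves along a line. For equal speeds, they derive the leader's straight–boundary–straight response and optimize the engagement angle. However, a pure pursuer also follows an escort that turns. We ask when the escort should use this freedom, and how.

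This paper makes two contributions. First, for a slower pursuer and immediate engagement at a free angle, we find the global optimum over all leader and escort motions from every noncollinear configuration (Theorem 1). An escort as fast as the leader suffices, and the pursuer may initially cover the goal. Second, for equal speeds and a prescribed angle, we give a criterion for the leader to fly straight (Theorem 2). It is exact, up to a borderline case, for goals at least four sensing radii away. In the same setting, we show that the gain from turning can be arbitrarily large (Proposition 1).

The global optimality proof combines two classical ideas: the stress energy of a tensegrity framework [8] and Jacobi's treatment of the second variation [9]. Related quadratic certificates for collision avoidance appear in [7], [10]. Here the certificate reduces to the condition that the leader, pursuer and goal do not become collinear.

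Section II states the problem. Section III introduces the optimal maneuvers, and Section IV shows that they cover all nontrivial configurations. Section V treats a prescribed engagement angle. Section VI gives examples, and Section VII concludes.

## II. Problem Formulation

Let $L,E,P\in\mathbb R^2$ be the positions of the leader, escort and pursuer, and put $z=P-L$. The goal is the origin. We choose units in which the leader's speed bound and the safety radius both equal one. The sensing radius is $r\in(0,1)$. The leader must satisfy
$$\|\dot L\|\le1,\qquad \|z\|\ge1$$
until it arrives, and we assume $\|z_0\|>1$ and $L_0\ne0$. Write
$$u_\alpha=(\cos\alpha,\sin\alpha),\qquad \tau_\alpha=u_{\alpha+\pi/2},\qquad e=-L_0/\|L_0\|,$$
and let $\times$ denote the planar cross product.

### A. Escort Engagement and Pursuer Motion

Engagement occurs at time zero, with $E_0=P_0+rw_0$ for a unit vector $w_0$. Afterwards,
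$$\|\dot E\|\le v_E,\qquad \dot P=\mu w,\qquad w=\frac{E-P}{d},\qquad d=\|E-P\|.$$
Until the leader arrives, the escort must remain sensed and uncaptured, that is, $0<d\le r$. Thus capture of the escort means coincidence with the pursuer. A *radial flight* is an escort motion with $w\equiv w_0$, as in [1].

### B. Joint Minimum-Time Problem

Until Section V, assume $0<\mu<1$ and set $k=\sqrt{1-\mu^2}$. Let $T^\star$ be the infimal arrival time over $w_0$, $E(\cdot)$ and $L(\cdot)$.

In the *relaxed problem*, the escort is removed and the team chooses any pursuer motion with $\|\dot P\|\le\mu$. Its value $V\le T^\star$ depends only on $\mu$ and
$$X=(\|L_0\|,\|P_0\|,\|z_0\|).$$
Moving both agents with velocity $\mu e$ is feasible, so the value is finite. It is attained by the Arzelà–Ascoli theorem.

The value $V$ is nonincreasing in $\mu$. Slowing a plan down shows that $\mu V$ is nondecreasing in $\mu$. Since $\|z_0\|>1$, nearby initial configurations can be joined safely in a short time. Hence $V$ is continuous in $(X,\mu)$.

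### C. Straight-Line Feasibility

The leader must reach the goal, and the pursuer must then be at distance at least one from it. Therefore
$$V\ge\max\{T_L,T_P\},\qquad T_L=\|L_0\|,\qquad T_P=\frac{1-\|P_0\|}{\mu}.\tag{1}$$
Define
$$\mu_L(X)=\max_{0<t\le T_L}\frac{1-\|z_0-te\|}{t}.\tag{2}$$
Because $\|z_0\|>1$, this function is continuous and less than one.

**Lemma 1 (Straight Cases).** *Suppose $L_0,P_0,0$ are not collinear. Then $V=T_L$ if and only if $\mu\ge\mu_L$. Whenever equality holds in (1), some optimal relaxed plan has a constant pursuer velocity of magnitude $\mu$.*

*Proof.* If $V=T_L$, the leader flies straight at full speed. The triangle inequality then gives
$$h(t):=\|z_0-te\|+\mu t\ge1\quad\text{on }[0,T_L],$$
which is the condition $\mu\ge\mu_L$.

Conversely, suppose $h\ge1$. Let $t_*$ minimize $h$ on $[0,T_L]$, and let the pursuer move at speed $\mu$ in the direction $w$ of $z_0-t_*e$. Then $t\mapsto w\cdot z(t)$ is the tangent line of $h$ at $t_*$. It is therefore at least $h(t_*)\ge1$ on the interval, and straight flight is safe.

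Finally, $V=T_P$ forces the pursuer to move directly away from the goal at full speed. ∎

## III. Optimal Trajectory Structure

### A. Boundary Motion

Fix $\eta\in[\mu,1]$. For $\gamma\in[0,\pi]$, define
$$\alpha=\arccos(\mu\cos\gamma),\qquad \delta=\arccos(\eta\cos\gamma),\qquad \sigma=\sin\alpha+\mu\sin\gamma,$$
$$\psi=-\gamma-\delta,\qquad \theta=\alpha-\delta,\qquad \beta=\alpha-\gamma-\delta.\tag{3}$$
The angles in (3) will be the leader heading, the pursuer heading and the direction of $z$ on the safety boundary. Since $\psi=\beta-\alpha$ and $\theta=\beta+\gamma$,
$$\mu u_\theta-u_\psi=\sigma\tau_\beta.\tag{4}$$

For $0<\gamma<\pi$, the function $x\mapsto x\sin\gamma/\sqrt{1-x^2\cos^2\gamma}$ is strictly increasing. Its values at $x=\mu,\eta,1$ are the derivatives $\alpha_\gamma$, $\delta_\gamma$ and the number $1$. Thus
$$j:=-\beta_\gamma=1+\delta_\gamma-\alpha_\gamma\in[1,2].$$

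Choose $\gamma_e\in[0,\pi]$, $t_e\ge0$ and $\ell\ge0$, with $\ell=0$ unless $\eta=1$. These parameters define a *lure* with three phases:

1. On $[0,t_e]$, hold $\gamma=\gamma_e$.
2. On $[t_e,t_x]$, let $\dot\gamma=-\sigma/j$, where $t_x$ is the time at which $\gamma$ reaches zero.
3. On $[t_x,T]$, where $T=t_x+\ell$, hold $\gamma=0$.

The positions are determined by
$$\dot L=u_\psi,\qquad \dot P=\mu u_\theta,\qquad L(T)=0,\qquad z(t_x)=u_{\beta(t_x)}.$$

In the second phase $\dot\beta=\sigma$, so (4) gives $z=u_\beta$. In the other phases, $z$ moves along tangents to the unit circle. Every lure is therefore safe, and
$$\|z_0\|^2=1+\sigma(\gamma_e)^2t_e^2.\tag{5}$$
A lure depends continuously on its parameters. Indeed, $j\in[1,2]$ makes $\gamma$ a continuous function of $(\beta,\mu,\eta)$, and $dt=d\beta/\sigma$ on the boundary arc.

Define
$$\Delta=P\times L,\qquad \widehat\Delta=\Delta/(T-t).$$
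The vector $-L/(T-t)$ is the leader's mean velocity on $[t,T]$. Hence $\widehat\Delta$ extends continuously to $t=T$, jointly with the parameters, and
$$\widehat\Delta(t_x)=k>0.\tag{6}$$
Call a lure *regular* if $\eta>\mu$, $0<\gamma_e<\pi$, $t_e>0$ and $\widehat\Delta>0$ on $[0,t_x]$.

**Lemma 2 (Escort Realization).** *In a regular lure, $0<\dot\theta\le k/\sqrt3$ on $(t_e,t_x)$. An escort can produce the pursuer's motion whenever*
$$v_E^2\ge\mu^2+\tfrac13r^2(1-\mu^2).\tag{7}$$
*In particular, $v_E\ge1$ suffices.*

*Proof.* We have $\dot\theta=\sigma(j-1)/j$ and $1<j\le2-\alpha_\gamma$. The identity $\sin\alpha-\mu\sin\gamma=k^2/\sigma$ gives $1-\alpha_\gamma=2k^2/(\sigma^2+k^2)$. Hence
$$0<\dot\theta\le\frac{2k^2\sigma}{\sigma^2+3k^2}\le\frac{k}{\sqrt3}.$$
Take $E=P+ru_\theta$. Then $P$ is in pure pursuit of $E$, and $\|\dot E\|^2=\mu^2+r^2\dot\theta^2$. ∎

### B. Global Optimality

**Lemma 3 (Costates).** *For a lure with $\eta>\mu$, set*
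$$a=\frac{\eta\sin\alpha-\mu\sin\delta}{\sigma},\qquad b=\frac{\eta\sin\gamma+\sin\delta}{\sigma},\qquad p=au_\psi,\qquad q=bu_\theta.$$
*Then $a>0$ and $b\ge0$, with $b>0$ for $0<\gamma<\pi$. Moreover,*
$$\dot p=\nu z,\qquad \dot q=-\nu z,\qquad L\times p+P\times q=0,\tag{8}$$
*where $\nu$ is bounded, positive on $(t_e,t_x)$ and zero elsewhere. The terminal conditions are*
$$q(T)=bP(T)\ \text{ if }\ell=0;\qquad p(t_x)=-L(t_x)/\ell,\ \ q(t_x)=0\ \text{ if }\ell>0.\tag{9}$$

*Proof.* Positivity of $a$ follows from $\eta^2\sin^2\alpha-\mu^2\sin^2\delta=\eta^2-\mu^2$. The claims about $b$ are immediate.

Since $\sin(\theta-\psi)=\sigma\cos\gamma$,
$$u_\psi\times(p+q)=\sin(\gamma+\delta)=u_\psi\times u_0,$$
$$(p+q)\times u_\theta=\sin(\alpha-\delta)=u_0\times u_\theta.$$
Thus $p+q=u_0$ when $\cos\gamma\ne0$, and by continuity for all $\gamma$. Also, $a+\mu b=\eta$.

Differentiate these two identities on the boundary arc. This gives $\dot q=-\dot p$ and
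$$0=\dot p\cdot(u_\psi-\mu u_\theta)=-\sigma\,\dot p\cdot\tau_\beta.$$
Hence $\dot p=\nu z$. Taking the component along $\tau_\psi$ gives $\nu=a\dot\psi/\sin\alpha$, which is positive and bounded.

At $\gamma=0$ we have $\theta=\beta$. If also $\eta=1$, then $a=1$, $b=0$ and $\psi=0$. This proves (9). Finally, $L\times p+P\times q$ has derivative $-\nu z\times z=0$, and it vanishes at $t_x$ by (9). ∎

**Lemma 4 (Optimality of Regular Lures).** *A regular lure solves the relaxed problem. Every other solution has the same leader trajectory and, on $[0,t_x]$, the same pursuer trajectory.*

*Proof.* Let $(\tilde L,\tilde P)$ be a relaxed plan with the same initial positions that arrives no later than $T$. If it arrives early, hold both agents still until $T$. Then $\|\tilde L(t)\|\le T-t$.

On $[0,t_x)$, the vectors $L,P$ are independent. Define a matrix $M(t)$ by
$$ML=\tilde L,\qquad MP=\tilde P.$$
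It is locally Lipschitz, and $M(0)=I$. It is also bounded. Indeed, it maps the bounded pair $L/(T-t),P$, whose determinant is bounded away from zero, to a bounded pair.

By (8), the matrix $\Sigma=Lp^\top+Pq^\top$ is symmetric, and
$$\dot\Sigma=a\dot L\dot L^\top+\frac b\mu\dot P\dot P^\top-\nu zz^\top.$$
Set
$$F=\operatorname{tr}(M\Sigma M^\top)-\operatorname{tr}\Sigma=\tilde L\cdot Mp+\tilde P\cdot Mq-L\cdot p-P\cdot q.$$
Because $\Sigma$ is symmetric, the terms of $\dot F$ containing $\dot M$ sum to
$$2\dot ML\cdot Mp+2\dot MP\cdot Mq.$$
Now use $p=a\dot L$, $q=(b/\mu)\dot P$, the relation $\dot{\tilde L}=\dot ML+M\dot L$, and its analogue for $\tilde P$. Almost everywhere,
$$\begin{aligned}\dot F={}&a\big(\|\dot{\tilde L}\|^2-1\big)+\frac b\mu\big(\|\dot{\tilde P}\|^2-\mu^2\big)-\nu\big(\|\tilde P-\tilde L\|^2-1\big)\\&-a\|\dot ML\|^2-\frac b\mu\|\dot MP\|^2.\end{aligned}\tag{10}$$
All five terms are nonpositive, and $F(0)=0$. On the other hand, (9) and the boundedness of $M$ give
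$$F(t_x^-)=\begin{cases}b(T)\big(\|\tilde P(T)\|^2-1\big),&\ell=0,\\[2pt] \ell-\|\tilde L(t_x)\|^2/\ell,&\ell>0.\end{cases}$$
Both expressions are nonnegative. Hence every term in (10) vanishes almost everywhere.

Since $a,b>0$ on $[0,t_x)$, we obtain $\dot M=0$. The two plans therefore agree on $[0,t_x]$. The leader then has distance $\ell$ to cover in time $\ell$, which forces the final segment. ∎

## IV. Trajectory Construction and Value Function

### A. Existence of a Regular Lure

Let $\mathcal N\subset\mathbb R^4$ be the set of data $(X,\mu)$ for which $L_0,P_0,0$ are not collinear and (1) is strict. Let $\mathcal U$ be the set of data of regular lures.

**Lemma 5 (Completeness of the Family).** *We have $\mathcal U=\mathcal N$, and each point of this set comes from exactly one regular lure.*

*Proof.* Both paths of a regular lure are curved and are traversed at full speed. Its duration therefore exceeds $T_L$ and $T_P$. By Lemma 4, $\mathcal U\subset\mathcal N$. We show that $\mathcal U$ is open, is closed in $\mathcal N$, and meets every connected component of $\mathcal N$.

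*Step 1: uniqueness and openness.* The sum $\eta+\ell$ determines both $\eta$ and $\ell$ continuously. By continuity of $\widehat\Delta$, the parameters $(\mu,\eta+\ell,\gamma_e,t_e)$ of regular lures form an open subset of $\mathbb R^4$.

By Lemma 4, two regular lures with the same data are congruent. They thus share $t_e$, $\ell$ and the angle $\gamma_e$ between $z$ and $\dot P$ at entry. They also share the leader's total turn
$$\gamma_e+\int_0^{\gamma_e}\delta_\gamma\,d\gamma,$$
which is strictly increasing in $\eta$. The map from parameters to data is therefore injective and continuous. By invariance of domain, its image $\mathcal U$ is open.

*Step 2: rotation about the goal.* Consider a lure with $\eta>\mu$, $\gamma_e>0$, $t_e>0$, $\Delta(0)>0$ and $\Delta\ge0$ on $[0,t_x]$. We claim that it is regular.

By Lemma 3, the quantity $A=L\times p=-P\times q$ satisfies $\dot A=-\nu\Delta$ and $A(t_x)=0$. By (6), $\Delta>0$ just before $t_x$. Hence $A>0$ on $[0,t_x)$.

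On that interval, $L$ and $P$ are therefore nonzero. The leader rotates strictly counterclockwise about the goal, and the pursuer strictly clockwise. The angle $\Theta\in[0,\pi]$ from $P$ to $L$ starts positive and increases strictly. Thus $\Delta>0$ on $[0,t_x)$.

If $\gamma_e=\pi$, then at entry $q=-bz$ and $A=-b\Delta\le0$, which is impossible. This proves the claim.

When $\ell=0$, we also have $\Theta(T^-)=\pi-\arccos\mu$. In that case the pursuer rotates about the goal by at most this angle.

*Step 3: closedness.* Suppose the data of a sequence of regular lures converge to $(X,\mu)\in\mathcal N$. Their durations converge to $V(X,\mu)$, so a subsequence of their parameters converges.

The limit is a lure with data $(X,\mu)$, duration $V$ and $\Delta\ge0$ on $[0,t_x]$. Noncollinearity gives $\Delta(0)>0$, and (5) gives $t_e>0$. Also $\gamma_e>0$, since otherwise $V=T_L$.

Suppose $\eta=\mu$ in the limit. Then $\ell=0$ and $\theta\equiv0$, so
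$$P(t)=\big(1-\mu(T-t)\big)u_0.$$
The approximating lures eventually have $\ell=0$. By Step 2, the angles between their vectors $P_0$ and $P(T)$ stay bounded away from $\pi$. The nonzero limit $P_0$ is therefore a positive multiple of $u_0$. This gives $V=T_P$, a contradiction.

Thus $\eta>\mu$, and the limit is regular by Step 2.

*Step 4: components.* Let $(X,\mu)\in\mathcal N$, and put $\bar\mu=\mu_L(X)\in(\mu,1)$. Lemma 1 and the monotonicity of $\mu V$ show that
$$\{X\}\times[\mu,\bar\mu)\subset\mathcal N,\qquad \bar\mu T_L>1-\|P_0\|.\tag{11}$$
By the second statement, the maximum in (2) is attained at some $t_*<T_L$.

For pursuer speed $\bar\mu$, the straight plan of Lemma 1 has $h(t_*)=1$ and $h'(t_*)=0$. Equivalently, $z(t_*)=w$ and $w\cdot e=\bar\mu$. This plan is congruent to the lure with
$$\eta=1,\qquad \gamma_e=0,\qquad t_e=t_*,\qquad \ell=T_L-t_*.$$
For that lure, on $[0,t_*]$,
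$$\widehat\Delta(t)=\sqrt{1-\bar\mu^2}\,\big(\|z_0-t_*e\|+\bar\mu t\big)>0.$$
Increasing $\gamma_e$ slightly gives regular lures. Hence $(X,\bar\mu)$ is in the closure of $\mathcal U$.

Choose an open interval $J\ni\bar\mu$ and a ball $B$ of noncollinear configurations around $X$, so small that $T_L>T_P$ on $B\times J$ and $\mu_L(B)\subset J$. By Lemma 1,
$$\mathcal N\cap(B\times J)=\{(X',\mu')\in B\times J:\mu'<\mu_L(X')\}.$$
This set is connected. It meets both $\mathcal U$ and the segment in (11). Thus the component of $\mathcal N$ containing $(X,\mu)$ meets $\mathcal U$. ∎

### B. Value Function

**Theorem 1 (Joint Minimum-Time Trajectory).** *Suppose $0<\mu<1$, condition (7) holds, and engagement is immediate at a free angle. Suppose also that $L_0,P_0$ and the goal are not collinear. Then $T^\star=V$, the minimum is attained, and exactly one of the following holds.*

*(a) $T^\star=\max\{T_L,T_P\}$, and a radial flight is optimal.*

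*(b) Exactly one regular lure starts from the given configuration, after a rotation or reflection about the goal. It is optimal, and*
$$T^\star=\frac{\sqrt{\|z_0\|^2-1}}{\sigma(\gamma_e)}+\int_0^{\gamma_e}\frac{j}{\sigma}\,d\gamma+\ell.\tag{12}$$
*The optimal engagement angle and leader trajectory are unique, as is the pursuer trajectory up to $t_x$. No radial flight is optimal.*

*If $\|P_0\|\ge1$, case (b) holds exactly when $\mu<\mu_L(X)$.*

*Proof.* If equality holds in (1), the plan of Lemma 1 is realized by a radial flight. Otherwise, Lemma 5 supplies a unique regular lure. Lemma 4 gives optimality and uniqueness in the relaxed problem. Lemma 2 realizes the lure with an escort and shows that the pursuer turns before $t_x$. Formula (12) follows from (5) and $\dot\gamma=-\sigma/j$. The last assertion follows from Lemma 1, because $T_P\le0$ when $\|P_0\|\ge1$. ∎

By (5), the construction reduces to matching $\|L_0\|$ and $\|P_0\|$ with the two unknowns $\gamma_e$ and $\eta+\ell$. Any regular solution is the global optimum.

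When the final segment has positive length, $\eta=1$, and
$$\psi=-2\gamma,\qquad \theta=\arccos(\mu\cos\gamma)-\gamma,\qquad \frac j\sigma=\frac3\sigma-\frac1{\sin\alpha}.$$
For each speed ratio, all such boundary arcs are pieces of a single pair of curves, and (12) is an elliptic integral. The steering rule is simple: *the pursuer's heading differs from the leader-to-pursuer line of sight by half of the leader's remaining turn.*

**Remark 1.** Theorem 1 holds in $\mathbb R^N$ for every $N\ge2$. The bounds (1) are unchanged, and Lemma 4 applies with an $N\times2$ matrix $M$. Leaving the plane of the initial triangle gains nothing.

## V. Prescribed Engagement at Equal Speeds

Now let $\mu=v_E=1$, as in [1]. A free engagement angle would let the leader fly straight, by taking $w_0=e$. We therefore regard $w_0$ as prescribed.

### A. The Cost of Turning the Pursuer

Let $\xi_1,\xi_2$ be the components of $\dot E$ along and across $w$. Then $\dot d=\xi_1-1\le0$, and $w$ rotates at the rate $\xi_2/d$. Turning thus uses up the escort's distance from the pursuer.

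For $\lambda\in[-1,1]$ and $\chi\in[0,\pi]$, put $c_\lambda(\chi)=(\lambda-\cos\chi)_+$ and $\chi_\lambda=\arccos\lambda$. Define $f_\lambda$ by
$$f_\lambda'=\sqrt{c_\lambda\,(c_\lambda-2f_\lambda)_+},\qquad f_\lambda(0)=0.\tag{13}$$
The right side is continuous, nonincreasing in $f_\lambda$ and nondecreasing in $\lambda$. The solution therefore exists, is unique, is continuous in $(\lambda,\chi)$ and is nondecreasing in $\lambda$.

Since $c_\lambda$ is nondecreasing in $\chi$, equation (13) gives
$$0\le f_\lambda\le\tfrac12c_\lambda,\qquad f_\lambda\le(\chi-\chi_\lambda)_+\,c_\lambda,\qquad f_\lambda+\sqrt{f_\lambda^2+f_\lambda'^2}=c_\lambda.\tag{14}$$

**Lemma 6 (Turning Cost).** *Fix a unit vector $n$, and let $\chi(t)=\angle(n,w(t))$. For every escort motion,*
$$d(t)f_\lambda(\chi(t))+\int_0^tc_\lambda(\chi(t'))\,dt'\tag{15}$$
*is nondecreasing. For each $\varepsilon>0$, some motion avoids capture forever and satisfies*
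$$\int_0^\infty c_\lambda(\chi)\,dt\le rf_\lambda(\chi(0))+\varepsilon.$$
*If $\chi(0)<\pi$, one may take $\varepsilon=0$.*

*Proof.* Write $f=f_\lambda$ and $c=c_\lambda$. The derivative of (15) is at least
$$f(\xi_1-1)-f'|\xi_2|+c.$$
This is nonnegative by (14) and the Cauchy–Schwarz inequality.

If $\chi(0)\le\chi_\lambda$, radial flight has zero cost. Suppose $\chi_\lambda<\chi(0)<\pi$. On $(\chi_\lambda,\pi)$ we have $c-2f>0$. Indeed, at a zero of this nonnegative function its derivative would be $\sin\chi>0$.

Let the escort turn $w$ toward $n$ with
$$\xi_1=-\frac{f}{c-f},\qquad |\xi_2|=\frac{f'}{c-f}.$$
This control has unit speed and keeps (15) constant. It gives $\dot d\le-1$ and
$$\frac{\mathrm d\ln d}{\mathrm d\chi}=\frac c{f'}=\Big(1-\frac{2f}c\Big)^{-1/2}.\tag{16}$$
By (14), the right side is bounded on $(\chi_\lambda,\chi(0)]$. Hence $\chi$ reaches $\chi_\lambda$ in time less than $r$, with $d>0$. The escort then flies radially.

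If $\chi(0)=\pi$, first make an arbitrarily short turn and use continuity. ∎

**Lemma 7 (Closed Form).** *For $0\le\chi<\pi$, define $s\ge0$ by $\cos(\chi/2)=(1+s)\exp(-s)$. Then*
$$f_1(\chi)=1-(1+2s+2s^2)\exp(-2s),\qquad f_1(\pi)=1.$$

*Proof.* Put $S=\sin(\chi/2)$ and $m=s\exp(-s)$. The proposed function equals $S^2-m^2$, and its derivative in $s$ is $4m^2$. Since $d\chi/ds=2m/S$, its derivative in $\chi$ is $2mS$. This verifies (13), because $c_1=2S^2$. ∎

### B. Straight-Line Feasibility with Turning

Define
$$\Psi_0=\max_{\|n\|=1}\Big[n\cdot z_0-rf_{n\cdot e}\big(\angle(n,w_0)\big)\Big].$$

**Theorem 2 (Straight-Line Criterion).** *Let $\mu=v_E=1$, and let $w_0$ be prescribed.*

*(a) If $\Psi_0>1$, some escort motion lets the leader arrive at time $\|L_0\|$. This holds, in particular, if*
$$\|z_0\|>1+rf_1\big(\angle(z_0,w_0)\big),$$
*and hence for every engagement angle if $\|z_0\|>1+r$.*

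*(b) If $\Psi_0<1$ and $\|L_0\|\ge4r$, no escort motion lets the leader arrive at time $\|L_0\|$.*

*Proof.* Arrival at time $\|L_0\|$ means $\dot L=e$. Then $\dot z=w-e$ is continuous. For a unit vector $n$, put $\lambda=n\cdot e$ and $\chi=\angle(n,w)$, so that
$$c_\lambda(\chi)=(-n\cdot\dot z)_+.\tag{17}$$

(a) Apply Lemma 6 to a maximizing $n$. By (17), $n\cdot z(t)\ge\Psi_0-\varepsilon$ for all $t$, so the flight is safe for small $\varepsilon$. For the stated sufficient conditions, take $n=z_0/\|z_0\|$ and use $f_\lambda\le f_1\le1$.

(b) Suppose straight flight is safe. Define
$$g_n(t)=n\cdot z(t)-d(t)f_{n\cdot e}\big(\angle(n,w(t))\big),\qquad \Psi(t)=\max_{\|n\|=1}g_n(t).$$
Lemma 6 and (17) give $\dot g_n\le(n\cdot\dot z)_+$.

Whenever $\Psi(t)<1$, every maximizer satisfies $n\cdot\dot z\le0$. Otherwise, $g_{n'}=n'\cdot z$ for all $n'$ near $n$. Local maximality would then force $n=z/\|z\|$ and $\Psi=\|z\|\ge1$.

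Maximizers at times $t'\downarrow t$ accumulate only at maximizers at time $t$. The upper right Dini derivative of $\Psi$ is therefore nonpositive whenever $\Psi<1$. Hence $\Psi(t)\le\Psi_0$ throughout the flight.

At each time, now take $n=z/\|z\|$, and write $f,c$ for the corresponding values. Since $d\le r$,
$$0<x:=\frac{\|z\|-\Psi_0}{r}\le f\le1.$$
Thus $c>0$, and (17) gives $r\dot x=-c$. With $D=\chi-\chi_\lambda$, we have
$$c\ge1-\cos D\ge2D^2/\pi^2.$$
By (14), both $f\le c/2$ and $f\le Dc\le(2c)^{3/2}$ hold. Consequently,
$$r\dot x\le-\max\{2x,\tfrac12x^{2/3}\}.$$
The function $x$ can remain positive for a time of at most
$$r\int_0^{1/64}2x^{-2/3}\,dx+r\int_{1/64}^1\frac{dx}{2x}=r\big(\tfrac32+3\ln2\big)<4r.$$
This contradicts $\|L_0\|\ge4r$. ∎

Part (a) also applies at the instant of a delayed engagement. If the escort engages anywhere before the straight-flying leader first comes within $1+r$ of the pursuer, the leader need lose no time.

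### C. Worst-Case Delay

**Proposition 1 (Bounded and Unbounded Delay).** *Let $\mu=v_E=1$. For every prescribed $w_0$, the infimal arrival time with turning is at most $\|L_0\|+r$. Under radial flight, the infimal arrival time is unbounded on a bounded set of initial configurations.*

*Proof.* Let the leader copy the pursuer's velocity, so that $z\equiv z_0$. The escort flies directly at the pursuer until $d=\varepsilon$. This takes less than $r/2$ and leaves the leader at a point $L_1$ with $\|L_1\|\le\|L_0\|+r/2$.

The escort next uses $(\xi_1,\xi_2)=(0,1)$. Then $\dot d=-1$, and $w$ rotates at rate $1/d$. Every heading is therefore reached before capture, in time less than $\varepsilon$. The escort stops turning when $w$ points along $-L_1$, and it flies radially from then on.

After a further time $\|L_1\|$, the leader is within $\varepsilon$ of the goal. It can finish directly if $1+2\varepsilon\le\|z_0\|$. The total time is at most $\|L_0\|+r+2\varepsilon$.

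For the second claim, take $P_0=2w_0$ and $L_0=P_0+\rho w_0$, with $\rho\downarrow1$. If arrival times under radial flight stayed bounded, the Arzelà–Ascoli theorem would give a safe path to the goal for $\rho=1$.

On that path, let $x,y$ be the components of $L-P$ along and across $w_0$. The speed bound $(\dot x+1)^2+\dot y^2\le1$ gives $-2\le\dot x\le0$ and $\dot y^2\le-2\dot x$. Safety and the Cauchy–Schwarz inequality yield
$$(1-x)(1+x)\le y^2\le2t(1-x).$$
For $t<1/2$ we have $1+x>2t$, so $x=1$ and $y=0$. Repeating the argument gives $x\equiv1$. But $x\le-2$ at arrival, a contradiction. ∎

## VI. Numerical Results

The following rounded values illustrate the formulas. No proof depends on them.

### A. Free Engagement Angle

Take $\mu=0.6$, $\eta=1$, $\gamma_e=20^\circ$, $t_e=0.2$ and $\ell=3$. This lure starts from $L_0\approx(-3.82,0.36)$ and $P_0\approx(-2.80,0.43)$. It is regular, since $z$ stays in the first quadrant and $L$ in the second until $t_x$.

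The leader turns from $-40^\circ$ to $0^\circ$ while the escort turns the pursuer from $35.7^\circ$ to $53.1^\circ$. The optimal time is $3.92$. The straight-line distance is $3.84$, and the unassisted time is $4.37$.

### B. Prescribed Engagement Angle

For $\lambda=1$, equation (16) shows that the turn of Lemma 6 ends with $d=r\exp(-2s)$, where $s$ corresponds to the initial angle. The quantity $rf_1$ is the ground that the pursuer loses along its new direction.

| $s$ | Turn angle | Ground lost | Final escort distance |
|---|---|---|---|
| $0.5$ | $49^\circ$ | $0.080\,r$ | $0.368\,r$ |
| $1$ | $85^\circ$ | $0.323\,r$ | $0.135\,r$ |
| $2$ | $132^\circ$ | $0.762\,r$ | $0.018\,r$ |

Large optimal turns bring the escort close to the pursuer, so the point-capture assumption matters in Section V. In Theorem 1, the escort keeps the full distance $r$.

## VII. Conclusion

Under the assumptions of Theorem 1, radial flight is optimal exactly when the elementary lower bound is attained. Otherwise, the escort must steer the pursuer along the curve determined by (3). We have not estimated the gain over the best radial flight in that setting. At equal speeds and a prescribed engagement angle, the gain can be arbitrarily large.

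Two problems remain open. The first is the exact minimum time at a prescribed angle when the leader cannot fly straight. The second is the effect of a positive capture radius on the equal-speed turning cost.

## References

[1] A. Faysal, A. Von Moll, A. Wolek, S. G. Manyam, T. Chapman, I. Weintraub, D. Casbeer, and D. Maity, "Minimum-time trajectory for escort-assisted evasion from a sensing-limited pursuer," arXiv:2610.38662, 2026.

[2] D. Maity, A. Von Moll, D. Shishika, and M. Dorothy, "Optimal evasion from a sensing-limited pursuer," arXiv:2401.12848, 2024.

[3] P. Hagedorn and J. V. Breakwell, "A differential game with two pursuers and one evader," *J. Optim. Theory Appl.*, vol. 18, 1976.

[4] Y.-B. Chen and D. Ierardi, "Time-optimal trajectories of a rod in the plane subject to velocity constraints," *Algorithmica*, vol. 18, 1997.

[5] J. Hu, M. Prandini, and S. Sastry, "Optimal coordinated motions of multiple agents moving on a plane," *SIAM J. Control Optim.*, vol. 42, 2003.

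[6] D. Kirkpatrick and P. Liu, "Characterizing minimum-length coordinated motions for two discs," arXiv:1607.04005, 2016.

[7] J. Kamm, A. Terpin, and R. D'Andrea, "A complete analytical characterization of optimal collision-free motion for two robots," arXiv:2610.41558, 2026.

[8] R. Connelly, "Rigidity and energy," *Invent. Math.*, vol. 66, 1982.

[9] I. M. Gelfand and S. V. Fomin, *Calculus of Variations*. Prentice-Hall, 1963.

[10] B. P. Graesdal, A. Amice, P. A. Parrilo, and R. Tedrake, "Semidefinite relaxations for collision-free motion planning," arXiv:2606.14063, 2026.
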